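# The Price of Scoring Models One at a Time in Batch Policy Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Hold-out validation, cross-validation and information criteria all give each model class a number and keep the class with the best one. We determine what this costs in batch policy optimization. We work in the linear contextual bandit setting of Lee, Tucker, Nachum and Dai, with $n$ samples, classes of dimension at most $d$, and an unknown behavior policy of concentrability $C$. Their hold-out guarantee has estimation error $\sqrt{Cd/n}$, and they left open whether the factor $C$ is needed. We show that no score can remove it without giving up the usual oracle inequality under uniform logging, even with two classes of which one is correct. If a factor $\alpha$ is given up in that inequality, the best regret of any score is, for large $n$,
$$\widetilde\Theta\Big(\sqrt{(d+C\sqrt d+Cd/\alpha^2)/n}\Big).$$
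Comparing classes in pairs gives $\widetilde\Theta(\sqrt{(d+C)/n})$, which is the minimax rate. For nested classes the gap disappears and hold-out is optimal. The lower bounds for scores come from Condorcet cycles of model classes.

## 1 Introduction

In supervised learning, models can be judged one at a time. Each has a risk, a held-out sample estimates it, and the model with the smallest estimate is nearly the best. Batch policy optimization has inherited this practice. However, the quantity of interest is now the value of a policy, which may depend on actions that the dataset rarely contains.

Lee, Tucker, Nachum and Dai [1] formalized model selection in this setting. After showing that approximation error, complexity and coverage cannot all be balanced, they gave two methods for balancing the first two. One builds on the SLOPE estimator [4] and requires nested classes. The other is hold-out with the squared loss, which accepts arbitrary classes. Its guarantee [1, Theorem 5] multiplies the estimation error $\sqrt{d/n}$ by the square root of the concentrability coefficient. Hold-out nevertheless did better in their experiments, and they posed its true performance as an open question.

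One might hope that another loss, a penalty, or an off-policy value estimate would improve on that guarantee. We find the limit of all such modifications at once.

### 1.1 Contributions

**Hardness of Scoring.** We let the score of a class be any function of its feature map and the whole dataset. Call a rule $\alpha$-sound if it satisfies the usual oracle inequality within a factor $\alpha$ under uniform logging. Every $\alpha$-sound score has worst-case regret $\Omega(\sqrt{Cd/n}/\alpha)$ (Theorem 1). Every score, sound or not, has worst-case regret $\Omega(\sqrt{C/n}\,d^{1/4})$ (Theorem 2).

**Matching Algorithms.** A bias-corrected squared loss attains both bounds (Theorem 4). A tuning-free tournament among the same fitted models makes $C$ and $d$ additive (Theorem 5). For nested classes, the estimation error of plain hold-out depends on $C$ only logarithmically (Theorem 3).

The table gives the worst-case regret when some class contains the reward function. Each entry is tight up to logarithmic factors once $n$ exceeds a fixed polynomial in $C$ and $d$.

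| Method | Regret |
|---|---|
| Hold-out | $\sqrt{Cd/n}$ |
| Best $\alpha$-sound score | $\sqrt{(d+C\sqrt d+Cd/\alpha^2)/n}$ |
| Best score | $\sqrt{(d+C\sqrt d)/n}$ |
| Best algorithm | $\sqrt{(d+C)/n}$ |
| Hold-out or best algorithm, nested classes | $\sqrt{d/n}$ |

### 1.2 Related Work

**Batch Model Selection.** The lower bound of [1] concerns comparator-specific coverage and does not address the trade-off studied here. The sequel [2] treats nested classes in reinforcement learning, again with concentrability multiplying complexity. Pairwise tournaments are used to select value functions in [5, 6, 7], where the Bellman error cannot be estimated directly. Our results show that comparisons across classes are necessary even in bandits, where that difficulty is absent.

**Regression under Covariate Shift.** The closest earlier work is by Amortila, Cao and Krishnamurthy [3]. They show that least squares amplifies uniform misspecification under covariate shift, examine several other specific estimators, and avoid the amplification by comparing predictors only where they disagree. Our lower bounds cover all scores, need no misspecification of the best class, and identify the dependence on dimension. We know of no earlier lower bound for this family of rules.

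**Borrowed Techniques.** Our tournament combines the disagreement filter of [3] with the selection by tests of Birgé [8] and Devroye and Lugosi [9]. The $\sqrt d$ threshold comes from Ingster's $\chi^2$ method [10]. Lemma 3 is an explicit case of the fact that consistent marginals extend to a signed measure [11]. Fast-rate analyses of hold-out [15] and bias corrections for cross-validation [16] are classical.

## 2 Preliminaries

**Notation.** The symbols $c,c_0,c_1,\dots$ denote positive absolute constants, and $\lesssim$ hides such a constant. As in [1], $\|W\|_{\psi_2}=\sup_{p\in\mathbb N}p^{-1/2}(\mathbb E|W|^p)^{1/p}$.

### 2.1 Batch Contextual Bandits

The action set is finite and has at least two elements. The dataset $D=(x_i,a_i,y_i)_{i\le n}$ consists of independent copies of $(X,A,Y)$, with $X\sim P_X$ and $A\sim\mu(\cdot\mid X)$. Given $(X,A)$, the reward has mean $f(X,A)\in[-1,1]$ and noise of $\psi_2$-norm at most one. The learner does not know $\mu$. It may compute expectations under $P_X$, as Algorithm 3 of [1] does. We write $\|\cdot\|$ for the $L^2$ norm under the data distribution, and
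$$\mathcal C(\mu)=\sup_{x,a}\frac1{\mu(a\mid x)},\qquad \mathrm{Reg}(\hat\pi)=\mathbb E_X\Big[\max_a f(X,a)-f(X,\hat\pi(X))\Big].$$

### 2.2 Linear Model Classes

For $k\le M$, the class $\mathcal F_k$ consists of the linear functions of a known feature map $\phi_k(x,a)\in\mathbb R^{d_k}$. Every instance in this paper satisfies Assumption 1 of [1], which we restate.

**Assumption 1.** Under the data distribution, $\phi_k$ is centered with nonsingular covariance, and $\|u\|_{\psi_2}\le\|u\|$ for all $u\in\mathcal F_k$.

Let $\bar f_k$ be the $L^2$ projection of $f$ on $\mathcal F_k$. The approximation error used in [1] is $\tilde\epsilon_k=2\sqrt{\mathcal C(\mu)}\,\|f-\bar f_k\|$. An instance is *realizable* if some class contains $f$.

## 3 Model Selection by Scores

**Definition 1.** A *scoring rule* computes, for each $k$, a real number $S_k$ and a policy $\hat\pi_k$ from $\phi_k$, $D$, $P_X$ and a shared random seed. The action $\hat\pi_k(x)$ depends on $x$ only through $(\phi_k(x,a))_a$. The rule returns $\hat\pi=\hat\pi_{\hat k}$, where $\hat k$ is the first minimizer of $S_k$.

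The maps in this definition are arbitrary. They may differ across $k$ and depend on $n$ and on all the dimensions. The definition includes cross-validation with any loss, penalized criteria, marginal likelihood and pessimistic value estimates. It also includes off-policy evaluation of $\hat\pi_k$ with reward or propensity models built from $\phi_k$ or from any representation fixed in advance. It excludes only the use of one candidate's features to train or score another.

**Definition 2.** A rule is *$\alpha$-sound*, for given $n$ and dimensions, if on every instance where $\mu$ is uniform over four actions, with probability at least $7/8$,
$$\mathrm{Reg}(\hat\pi)\le\alpha\min_k\big\{\tilde\epsilon_k+\sqrt{d_k/n}\big\}.$$

**Interpretation.** Soundness asks for the supervised learning guarantee in a situation with almost no dataset shift. Hold-out between two classes is $O(\log n)$-sound by Theorem 3.

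## 4 Negative Results for Scores

Our first result says that the estimation error in [1, Theorem 5] cannot be improved by any score that stays sound.

**Theorem 1.** Let $\alpha\ge1$, and let $C\ge4$, $d\ge2^{20}\alpha^2$ and $n\ge d^2$ be integers. Consider any $\alpha$-sound scoring rule for two classes of dimensions $d$ and $2$. There is a realizable instance with four actions and $\mathcal C(\mu)=C$ on which, with probability at least $1/5$,
$$\mathrm{Reg}(\hat\pi)\ge c\min\Big\{1,\ \frac1\alpha\sqrt{\frac{Cd}{n}}\Big\}.$$

In the construction, the small class is wrong on about a $1/C$ fraction of the logged pairs. This is harmless if the errors occur at rare states, and a sound rule must then prefer the small class. It is ruinous if they occur at a rare action in every state. The two cases differ in how the classes disagree at unlogged actions, which neither class sees alone. We build four classes on one dataset for which the required preferences form a cycle. The proof is in Appendix B.

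Giving up soundness helps, but only up to a point.

**Theorem 2.** Let $C\ge4$, $d\ge2$ and $n\ge C^3(C+d)\sqrt d$ be integers. Consider any scoring rule for two classes of dimension $d$. There is a realizable instance with two actions and $\mathcal C(\mu)\le C$ on which, with probability at least $1/8$,
$$\mathrm{Reg}(\hat\pi)\ge c\sqrt{\frac{C\sqrt d}{n}}.$$

The rule here may be designed with knowledge of $C$. The difficulty is that a correct class always has smaller population squared loss than an incorrect one, so an exact cycle of realizable instances cannot exist. We close the cycle using a weak signal, spread over $d-1$ coordinates, that cannot be detected when its squared norm is a small multiple of $\sqrt d/n$. The proof is in Appendix C.

For comparison, standard arguments give the following bound for unrestricted algorithms (Appendix D).

**Proposition 1.** Let $C\ge4$, $d\ge1$ and $n\ge d^2+C$ be integers. For any algorithm, there is a realizable instance with two classes of dimension at most $d$ and $\mathcal C(\mu)\le C$ on which $\mathrm{Reg}(\hat\pi)\ge c\sqrt{(d+C)/n}$ with probability at least $1/4$.

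## 5 Matching Positive Results

In this section, $C=\mathcal C(\mu)$, $\delta\le1/e$ and $L=\log(nM/\delta)$. We assume that $n$ is even and $n\ge c_0(\max_kd_k+L)^2$.

Split $D$ into halves, with empirical means $P_{\rm in}$ and $P_{\rm out}$. Write $R_{\rm in}(g)=P_{\rm in}(g-Y)^2$, and define $R_{\rm out}$ likewise. Let $\hat f_k$ minimize $R_{\rm in}$ over $\mathcal F_k$, and let $\hat\pi_k$ be greedy for $\hat f_k$. All three methods below choose among these same policies. The proofs are in Appendix E.

### 5.1 Hold-out Method

**Theorem 3.** Let $S_k=R_{\rm out}(\hat f_k)$. With probability at least $1-\delta$,
$$\mathrm{Reg}(\hat\pi)\lesssim\min_k\Big\{\tilde\epsilon_k+\sqrt{C(d_k+L^2)/n}\Big\}.$$
If the classes are nested, the factor $C$ under the square root can be replaced by $\log C$.

The first statement removes the $n^{-1/4}$ remainder from [1, Theorem 5], and Theorem 1 shows that what is left is tight up to logarithms. The second is consistent with the hold-out experiment in [1], which used nested classes. For isotropic features, the SLOPE guarantee there has an estimation term of order at least $d_k/\sqrt n$.

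### 5.2 An Optimal Score

Estimation error lowers the training loss and raises the validation loss by nearly equal amounts. Adding the two losses cancels it and lets us choose the complexity penalty. For $\alpha\ge1$ and a large enough constant $c_1$, set
$$S_k=R_{\rm in}(\hat f_k)+R_{\rm out}(\hat f_k)+\mathrm{pen}_k,\qquad \mathrm{pen}_k=\frac{c_1L^2}{n}\Big(\sqrt{d_k}+\frac{d_k}{\alpha^2}\Big).$$

**Theorem 4.** With probability at least $1-\delta$, this rule satisfies
$$\mathrm{Reg}(\hat\pi)\lesssim\min_k\bigg\{\Big(1+\frac\alpha{\sqrt C}\Big)\tilde\epsilon_k+L\sqrt{\frac{d_k+C\sqrt{d_k}+Cd_k/\alpha^2}{n}}\bigg\}.$$

Setting $C=4$ and $\delta\le1/8$ shows that the rule is $O(\alpha+L)$-sound. The three terms under the square root match Proposition 1, Theorem 2 and Theorem 1, respectively.

### 5.3 Pairwise Method

For each pair $(j,k)$, let $h_{jk}=\hat f_j-\hat f_k$ and
$$H_{jk}=\mathbb E_X\max_a|h_{jk}(X,a)|,\qquad T_{jk}=\mathrm{sign}(h_{jk})\,\mathbf 1\{|h_{jk}|>H_{jk}/2\}.$$
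Say that $j$ *beats* $k$ if
$$P_{\rm out}\Big[T_{jk}\Big(Y-\frac{\hat f_j+\hat f_k}2\Big)\Big]\ge0.$$
Select the $\hat k$ that minimizes $B_k=\max\{H_{jk}: j\text{ beats }k\}$. This rule uses neither $\mu$, $C$, $\delta$ nor the dimensions.

**Theorem 5.** With probability at least $1-\delta$,
$$\mathrm{Reg}(\hat\pi_{\hat k})\lesssim\min_k\Big\{\tilde\epsilon_k+\sqrt{d_k\log (C)/n}\Big\}+L\sqrt{C/n}.$$

## 6 Discussion

For arbitrary classes, the product of concentrability and dimension in the hold-out guarantee is a cost of judging classes separately. Changing the validation metric cannot remove it while preserving soundness, but comparing the fitted models directly does.

Our lower bounds use a large state space and an unknown behavior policy. The latter is essential: with logged propensities, importance weighting on the held-out half estimates each policy's value to within $\widetilde O(\sqrt{C/n})$. We have not determined the logarithmic factors, and we do not know whether Theorem 2 holds for all $n\ge C\sqrt d$. The corresponding question for reinforcement learning also remains open.

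## A Tools for the Lower Bounds

### A.1 Elementary Facts

**(a) Features.** Suppose that the coordinates of $\phi$ are independent and symmetric given their absolute values, that none vanishes identically, and that $\phi_i^2\le2\mathbb E\phi_i^2$. Then their span, and every subspace of it, satisfies Assumption 1.

Indeed, each $u$ in the span is conditionally a Rademacher sum of variance at most $2\|u\|^2$. For $p\ge2$, the $L^p$ norm of a Rademacher sum is at most that of a Gaussian with the same variance [14]. A standard Gaussian has $L^p$ norm at most $\sqrt{p/2}$, so $\|u\|_{L^p}\le\sqrt p\,\|u\|$. The case $p=1$ is immediate.

**(b) Keys.** Put $r=d-1$. For a *key* $\theta\in\{\pm1\}^r$ and uniform $Z\in\{\pm1\}^r$, let $\xi_\theta(Z)=\langle\theta,Z\rangle/\sqrt r$. Then $|\xi_\theta|\le\sqrt r$ and $\mathbb E\xi_\theta\xi_{\theta'}=\langle\theta,\theta'\rangle/r$. Since $\mathbb E\xi_\theta^4\le3$, Hölder's inequality gives $\gamma:=\mathbb E|\xi_\theta|\ge1/\sqrt3$.

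**(c) Rewards.** All our instances have rewards in $\{\pm1\}$ with means in $[-1/4,1/4]$, so the noise condition holds. The KL divergence between two such rewards with means $u,u'$ is at most their $\chi^2$ divergence, and hence at most $2(u-u')^2$.

### A.2 Templates and Cycles

A *view* is an element of a finite set that specifies a feature vector for each action. A *template* is a law $P$ of $(U,U',A,Y)$, where $U$ and $U'$ are views for the two classes, in either order. We require that $(U,U')$ have rational probabilities and that $P(a\mid U,U')>0$ for all $a$.

Let $K$ be a multiple of the denominators. The random instance $I_K(P)$ has the uniform distribution on states $\{1,\dots,K\}$. Its *table* $x\mapsto(U(x),U'(x))$ is drawn uniformly among the tables whose frequencies equal the probabilities under $P$. The behavior policy at $x$ is $P(\cdot\mid U(x),U'(x))$, and action $a$ has reward law $P(\cdot\mid U(x),U'(x),a)$.

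In every realization, the views, action and reward of a sample have law exactly $P$. So population quantities can be computed under $P$. Moreover, given the sampled views, the actions and rewards are independent of the table and the states. Hence:

$(\star)$ The table and dataset can be simulated from $n$ independent draws from $P$, knowing only the law of $(U,U')$.

Below, indices $j$ are taken modulo 4.

**Lemma 1 (Cycle).** Let $\theta$ be a random variable with finitely many values. For each value, let $Q_\theta$ be a law of $(U_1,\dots,U_4,A,Y)$ under which the quadruple of views has rational probabilities. Let $U_1,U_3$ be views for class 1 and $U_2,U_4$ views for class 2. Suppose each marginal $Q^j_\theta$ of $(U_j,U_{j+1},A,Y)$ is a template.

Then for every scoring rule and every $n$, there are $K$ and $j$ such that, on $I_K(Q_\theta^j)$, the rule selects the class of $U_{j+1}$ with probability at least $1/5$. The probability includes $\theta$ and the table.

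*Proof.* Draw $\theta$, and then a uniformly random table of quadruples with exact frequencies. Draw each $x_i$ uniformly, and draw $(a_i,y_i)$ from $Q_\theta$ given the quadruple at $x_i$. Score all four views using this one dataset and one seed.

Between $U_j$ and $U_{j+1}$, the rule selects the one whose pair (score, class index) is lexicographically smaller. These pairs cannot increase strictly all the way around a cycle. So for some $j$, the view $U_{j+1}$ is selected over $U_j$ with probability at least $1/4$.

Condition on $\theta$ and on the table of $(U_j,U_{j+1})$, which has the same law as in $I_K(Q_\theta^j)$. The other two views are uniformly permuted within each set of states sharing a value of $(U_j,U_{j+1})$. Each such set has size proportional to $K$. As $K\to\infty$, the $x_i$ are distinct with probability $1-o(1)$, and sampling the other views without replacement is within $o(1)$ in total variation of sampling them with replacement. Sampling with replacement gives exactly the data law of $I_K(Q_\theta^j)$. Take $K$ large enough that the error is at most $1/20$ for every $j$. ∎

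## B Proof of Theorem 1

### B.1 Construction

Actions are pairs in $\{0,1\}\times\{\pm1\}$. Set
$$\beta=\frac2C,\qquad\Gamma=\frac1{64}\sqrt{\frac rn},\qquad\Delta=\min\Big\{\frac18,\frac{\Gamma\sqrt C}{100\alpha}\Big\}.$$
Let the key $\theta$ be uniform. Under $Q_\theta$, draw the following independently: a uniform action $A=(a,\sigma)$, a uniform $Z\in\{\pm1\}^r$, uniform signs $z,w$, and a sign $\tau$ equal to $-1$ with probability $\beta$. Given these, $Y$ has mean $\Delta z+\Gamma\sigma\xi_\theta(Z)$. This lies in $[-1/4,1/4]$ because $n\ge d^2$.

Define pairs of signs $t^j=(t_0^j,t_1^j)$ as follows.

| $j$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $t^j_a$ | $z$ | $\tau z$ | $z$ | $\tau z$ |
| $t^j_{1-a}$ | $w$ | $-\tau w$ | $-w$ | $\tau w$ |

The view $U_j$ gives action $(b,s)$ the features $(t_b^j,sZ)\in\mathbb R^d$ for odd $j$, and $(t_b^j,s\xi_\theta(Z))\in\mathbb R^2$ for even $j$. Assumption 1 holds by fact (a).

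In each template $Q_\theta^j$, write $t$ for the signs of the odd view and $t'$ for those of the even view. The odd view and the action determine the mean of $Y$, so
$$f(x,(b,s))=\Delta t_b+\Gamma s\,\xi_\theta(Z).$$
Thus $f\in\mathcal F_1$ in all four templates. The regret is the sum of two nonnegative parts, one for the choice of $b$ and one for the choice of $s$.

**Templates $j=1,3$.** The pairs $t$ and $t'$ differ in exactly one coordinate. Given the views, $a$ is that coordinate with probability $\beta$, and $\sigma$ is uniform. Hence $\mathcal C(\mu)=2/\beta=C$.

The differing coordinate is uniform and independent of $(t',Z)$, so $\mathbb E[t_b\mid t',Z]=0$ for both $b$. Every policy that acts through the features of class 2 therefore earns zero from the first term of $f$. The optimal policy earns $\Delta\,\mathbb E\max(t_0,t_1)=\Delta/2$ from it. Selecting class 2 costs at least $\Delta/2$.

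**Templates $j=2,4$.** Here $t'=\tau t$, and the two views are jointly independent of the action. So $\mu$ is uniform. Replacing $t$ by $t'$ in $f$ gives $\|f-\bar f_2\|\le2\Delta\sqrt\beta$, and hence $\tilde\epsilon_2\le12\Delta/\sqrt C$. Since $r\ge2^{19}\alpha^2$,
$$\alpha\big(\tilde\epsilon_2+\sqrt{2/n}\big)\le0.12\,\Gamma+\Gamma/8<\Gamma/4.\tag{1}$$

### B.2 The Cost of the Large Class

**Lemma 2.** Let $r\ge2^{10}$ and $j\in\{2,4\}$. On $I_K(Q_\theta^j)$ with uniform $\theta$, any policy computed from $\phi_1$, $D$ and a seed has regret at least $\Gamma/4$ with probability at least $15/16$.

*Proof.* Let $\hat s(x)$ be the policy's choice of $s$, and put $v=\mathbb E_X[\hat s(X)Z(X)]$. By Bessel's inequality, $v$ has Euclidean norm at most one. The regret is at least $\Gamma(\gamma-\langle\theta,v\rangle/\sqrt r)$. This exceeds $\Gamma/4$ outside the event $E=\{\langle\theta,v\rangle\ge\sqrt r/4\}$.

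Let $\mathbb P$ be the joint law of the key, table, data and seed. Let $\mathbb P_0$ be the same law with $\Gamma$ replaced by zero in the rewards. Under $\mathbb P_0$, the vector $v$ is independent of $\theta$, so Hoeffding's inequality gives $\mathbb P_0(E)\le e^{-r/32}$. By fact (c), $\mathrm{KL}(\mathbb P\|\mathbb P_0)\le2n\Gamma^2$. Data processing for the indicator of $E$ yields
$$\mathbb P(E)\le\frac{2n\Gamma^2+\log2}{r/32}\le\frac1{64}+\frac1{32}<\frac1{16}.\qquad∎$$

### B.3 Full Proof

Apply Lemma 1. Suppose it gives $j\in\{2,4\}$. Then the rule selects class 1 with probability at least $1/5$. By Lemma 2, its regret is at least $\Gamma/4$ with probability at least $1/5-1/16>1/8$. The same holds for some fixed key and table. By (1), this contradicts soundness.

So $j\in\{1,3\}$. For some fixed key and table, the rule selects class 2 with probability at least $1/5$, and its regret is then at least $\Delta/2$. ∎

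## C Proof of Theorem 2

### C.1 A Gluing Lemma

Densities and averages in this appendix refer to uniform measures on finite sets.

**Lemma 3.** Let $(V_1,\dots,V_4)$ have density $\rho\ge\beta>0$, with each $V_j$ uniform. Let $p_j$ be the density of $(V_j,V_{j+1})$. Let the functions $m_j(V_j,V_{j+1})$ have mean zero and satisfy
$$|p_jm_j|\le\beta/16,\qquad \mathbb E[m_j\mid V_j]=\mathbb E[m_{j-1}\mid V_j].$$
Then there is a function $m(V_1,\dots,V_4)$ with $|m|\le1/2$ and $\mathbb E[m\mid V_j,V_{j+1}]=m_j$ for all $j$.

*Proof.* Let $G_j=\mathbb E[m_j\mid V_j]$. This is the average of $p_jm_j$ over $V_{j+1}$, so $|G_j|\le\beta/16$. Set
$$m=\rho^{-1}\sum_{j=1}^4(p_jm_j-G_j).$$
Then $|m|\le1/2$. Now average $\rho m$ over $V_3$ and $V_4$. The terms $p_2m_2$ and $p_4m_4$ become $G_2$ and $G_1$. The terms $p_3m_3$, $G_3$ and $G_4$ become zero. What remains is $p_1m_1$, as required. The other pairs are symmetric. ∎

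### C.2 The Realizable Instances

Set
$$\beta=\frac1C,\quad q=1-2\beta,\quad N=4\lceil\sqrt C\rceil,\quad\eta=\frac{2\pi}N,\quad\kappa=\frac{1/q-\cos\eta}{\gamma\sin\eta},\quad\Delta=\frac1{2000}\sqrt{\frac{C\sqrt d}n}.$$
We have $4\sqrt C\le N\le6\sqrt C$ and $\eta\le\pi/4$. It follows that $1/q-\cos\eta\le5.24/C$ and $\sin\eta\ge0.94/\sqrt C$. Hence $0<\kappa\le10/\sqrt C$. The assumption on $n$ then gives
$$N\Delta(1+2\kappa\sqrt r)\le121\,\Delta\sqrt{C+d}\le\beta/16.\tag{2}$$

A *card* is a pair $v=(z,Z)$, where $z$ is a complex $N$th root of unity and $Z\in\{\pm1\}^r$. Its feature vector is $\sqrt2\,(\mathrm{Re}\,z,\ Z\,\mathrm{Im}\,z)\in\mathbb R^d$. The actions are $0$ and $1$, and a view $V=(v_0,v_1)$ holds one card for each. For a key $\theta$, define
$$h_\theta(v)=-\kappa\,\xi_\theta(Z)\,\mathrm{Im}\,z,\qquad g_\theta(v)=\mathrm{Re}\,z+h_\theta(v)=\mathrm{Re}\big[z(1+i\kappa\xi_\theta(Z))\big].$$
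Both functions are linear in the features and have average zero.

Let $s_\theta(Z)$ be the sign of $\xi_\theta(Z)$, taken to be $\theta_1Z_1$ when $\xi_\theta(Z)=0$. It is odd in $Z$ and in $\theta$. Define the *link density*
$$\ell_\theta(v,v')=N\,\mathbf 1\{z'=z\,e^{i\eta s_\theta(Z)}\}.$$
It has uniform marginals and does not involve $Z'$. Under it,
$$\mathbb E[g_\theta(v)\mid v']=\mathrm{Re}\Big(z'\,\mathbb E\big[e^{-i\eta s_\theta}(1+i\kappa\xi_\theta)\big]\Big)=(\cos\eta+\kappa\gamma\sin\eta)\,\mathrm{Re}\,z'=\frac{\mathrm{Re}\,z'}q.\tag{3}$$

In the template $P_\theta$, the action $A$ is uniform. Given $A=a$, the views have density
$$p_a^\theta(V,V')=q\,\ell_\theta(v_a,v_a')+\beta\,\ell_\theta(v_{1-a},v_{1-a}')+\beta.$$
Given the views and $A=a$, the reward has mean $\Delta g_\theta(v_a)$. This template has three properties.

*It is realizable and satisfies Assumption 1.* The class of $V$ contains $f$. Given $A$, each view on its own is uniform, so fact (a) applies to both classes.

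*It has $\mathcal C(\mu)\le C$.* Abbreviate $\ell_a=\ell_\theta(v_a,v_a')$. Comparing coefficients gives
$$\mu(a\mid V,V')=\frac{q\ell_a+\beta\ell_{1-a}+\beta}{(1-\beta)(\ell_0+\ell_1)+2\beta}\ge\beta.$$

*Selecting the class of $V'$ costs at least $\Delta/16$.* Without conditioning on $A$, the views have density $\frac{1-\beta}2(\ell_0+\ell_1)+\beta$. By (3),
$$\mathbb E[g_\theta(v_a)\mid V']=\frac{1-\beta}{2q}\,\mathrm{Re}\,z_a',\qquad\text{where }\frac{1-\beta}{2q}\le\frac34.$$
Let $W=\mathbb E\max(\mathrm{Re}\,z_0,\mathrm{Re}\,z_1)$. Every policy that depends only on $V'$ has value at most $\frac34\Delta W$. The policy that maximizes $\mathrm{Re}\,z_a$ has value $\Delta W$. The claim follows because
$$W=\tfrac12\mathbb E|\mathrm{Re}\,z_0-\mathrm{Re}\,z_1|\ge\tfrac14\mathbb E(\mathrm{Re}\,z_0-\mathrm{Re}\,z_1)^2=\tfrac14.$$

### C.3 An Undetectable Perturbation

For a second key $\theta'$, let $P_{\theta,\theta'}$ be the same template with the reward mean changed to
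$$m_a^{\theta,\theta'}=\Delta\big(g_\theta(v_a)+h_{\theta'}(v_a')\big).$$
Under $p_a^\theta$, equation (3) gives $\mathbb E[g_\theta(v_a)\mid V']=\mathrm{Re}\,z_a'$. Also, $Z_a'$ is independent of all other components of the views, so $\mathbb E[h_{\theta'}(v_a')\mid V]=0$. Therefore, under $p_a^\theta$,
$$\mathbb E[m_a^{\theta,\theta'}\mid V]=\Delta g_\theta(v_a),\qquad\mathbb E[m_a^{\theta,\theta'}\mid V']=\Delta g_{\theta'}(v_a').\tag{4}$$
After the perturbation, each class on its own looks exactly like a correct class.

**Lemma 4.** For every $\theta$ and uniform $\theta'$, the total variation distance between $P_\theta^{\otimes n}$ and $\mathbb E_{\theta'}P_{\theta,\theta'}^{\otimes n}$ is at most $1/16$.

*Proof.* The likelihood ratio of one sample is
$$\Lambda_{\theta'}=1+\frac{Y\Delta h_{\theta'}(v_A')}{1+Y\Delta g_\theta(v_A)}.$$
Averaging over $Y$ and then over $Z_A'$ gives
$$\mathbb E_{P_\theta}[\Lambda_{\theta'}\Lambda_{\theta''}]=1+\lambda\frac{\langle\theta',\theta''\rangle}r,\qquad\lambda=\Delta^2\kappa^2\,\mathbb E\frac{(\mathrm{Im}\,z_A')^2}{1-\Delta^2g_\theta(v_A)^2}\le\Delta^2\kappa^2.$$
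Thus $n\lambda\le10^{-4}\sqrt d$. For independent uniform $\theta',\theta''$, the $\chi^2$ divergence of the mixture from $P_\theta^{\otimes n}$ satisfies
$$1+\chi^2\le\mathbb E\,e^{n\lambda\langle\theta',\theta''\rangle/r}=\cosh(n\lambda/r)^r\le e^{n^2\lambda^2/(2r)}\le e^{10^{-8}}.$$
The total variation distance is at most $\frac12\sqrt{\chi^2}\le1/16$. ∎

### C.4 Full Proof

Draw independent uniform keys $\theta^1,\theta^2$, and set $\theta^3=-\theta^1$ and $\theta^4=-\theta^2$. Any two consecutive keys are independent and uniform. Fix their values for now.

Define a *linked quadruple* of cards as follows. Draw $z^1,Z^1,Z^2$ independently and uniformly, and put
$$Z^3=Z^1,\qquad Z^4=Z^2,\qquad z^{j+1}=z^j\exp\big(i\eta\,s_{\theta^j}(Z^j)\big).$$
The four rotations cancel, so the last equation is consistent modulo 4. For each $j$, the variables $z^j,Z^j,Z^{j+1}$ are independent and uniform. Hence cards $j$ and $j+1$ have joint density $\ell_{\theta^j}$.

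Let $A$ be uniform. Given $A=a$, draw four views $V_1,\dots,V_4$ from this mixture:

- With probability $q$, the four cards at action $a$ form a linked quadruple.
- With probability $\beta$, the four cards at action $1-a$ form a linked quadruple.
- With probability $\beta$, no cards are linked.

All unlinked cards are independent and uniform. The resulting density $\rho_a$ is rational and at least $\beta$, and its consecutive pair marginals are $p_a^{\theta^j}$.

For each $a$, apply Lemma 3 to $\rho_a$ with $m_j=m_a^{\theta^j,\theta^{j+1}}$. The mean-zero and consistency conditions follow from (4). The size condition follows from (2), since $p_a^\theta\le N$. Let $Y\in\{\pm1\}$ have the resulting function $m$ as its conditional mean. This defines a law of $(V_1,\dots,V_4,A,Y)$ whose $j$th template is exactly $P_{\theta^j,\theta^{j+1}}$.

Now apply Lemma 1 with the random pair $(\theta^1,\theta^2)$. For some $K$ and one of the two orderings of the classes, the rule selects the class of $V'$ with probability at least $1/5$ on $I_K(P_{\theta,\theta'})$, where $\theta,\theta'$ are independent and uniform.

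The law of the views does not depend on $\theta'$ and is the same under $P_\theta$. By $(\star)$ and Lemma 4, the rule therefore selects the class of $V'$ with probability at least $1/5-1/16>1/8$ on $I_K(P_\theta)$. The same holds for some fixed key and table. By Appendix C.2, this instance is realizable and has $\mathcal C(\mu)\le C$, and the selection costs at least $\Delta/16$. ∎

## D Proof of Proposition 1

It suffices to prove lower bounds of order $\sqrt{C/n}$ and, when $d>2^{10}$, of order $\sqrt{d/n}$.

For the first, let $X$ be a uniform sign, let the actions be $0$ and $1$, and let $\mu(1\mid x)=1/C$. Use the one-dimensional features $\phi_\pm(x,a)=x(1\pm a/4)$, which satisfy fact (a). Consider the two reward functions $\Delta\phi_\pm$ with $\Delta=\frac15\sqrt{C/n}$. The regrets of any policy on these two instances sum to $\Delta/4$. By fact (c), the data laws have KL divergence at most $n\Delta^2/(2C)=1/50$, so their total variation distance is at most $1/10$. On one instance, the regret is therefore at least $\Delta/8$ with probability at least $9/20$.

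For the second, use the template $j=2$ of Appendix B with $\alpha=1$, and give the algorithm two copies of class 1 as its classes. Lemma 2 gives the bound. These classes are nested, so this also proves the lower bound in the last row of the table. ∎

## E Proofs of Theorems 3, 4 and 5

Write $b_k=\|f-\bar f_k\|$, $u_k=\hat f_k-\bar f_k$ and $\zeta_k=\sqrt{(d_k+L)/n}$. Expectations are under the data distribution with the fitted functions held fixed. The symbol $\hat P$ stands for either $P_{\rm in}$ or $P_{\rm out}$.

### E.1 Concentration

Each bound below fails with probability at most $e^{-4L}$, for suitable absolute constants. Each theorem uses at most $10M^2$ of them, so they hold together with probability at least $1-\delta$.

Bernstein's inequality [13, Theorem 2.8.1] implies the following. For $1\le t\le n$, the mean of $n/2$ independent copies of a product $UW$ deviates from its expectation by $O(\|U\|_{\psi_2}\|W\|_{\psi_2}\sqrt{t/n})$, except with probability $2e^{-t}$. Apply this on a $1/4$-net of the unit sphere of $\mathcal F_k$, which can be taken to have at most $9^{d_k}$ points. For all $u\in\mathcal F_k$ we obtain
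$$\big|\hat Pu^2-\|u\|^2\big|\lesssim\zeta_k\|u\|^2,\qquad|P_{\rm in}u(Y-\bar f_k)|\lesssim\zeta_k\|u\|.\tag{5}$$
The normal equations give $P_{\rm in}u_k^2=P_{\rm in}u_k(Y-\bar f_k)$. Using (5), and then Bernstein's inequality conditionally on the training half,
$$\|u_k\|\lesssim\zeta_k,\qquad|P_{\rm out}u_k(Y-\bar f_k)|\lesssim\zeta_k\sqrt{L/n}.\tag{6}$$
In particular, $Y$, $f$, $\bar f_k$ and $\hat f_k$ all have $\psi_2$-norm $O(1)$.

**Lemma 5.** If $U,W$ are fixed functions of a sample with $\psi_2$-norm $O(1)$, then with probability at least $1-e^{-4L}$,
$$|\hat PUW-\mathbb EUW|\lesssim L\|U\|/\sqrt n+L^2/n.$$

*Proof.* Let $E$ be the event that $|U|$ and $|W|$ are at most $c\sqrt L$. For large $c$, its complement has probability at most $e^{-6L}$. So all samples lie in $E$, except with probability $e^{-5L}$. By Cauchy–Schwarz, $|\mathbb E\,UW\mathbf 1_{E^c}|\lesssim1/n$. The variable $UW\mathbf 1_E$ is bounded by $c^2L$ and has second moment at most $c^2L\|U\|^2$. Bernstein's inequality for bounded variables finishes the proof. ∎

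Take $U=g-f$ and $W=g+f-2Y$. For the empirical squared loss $R$ on the corresponding half, Lemma 5 gives
$$\big|R(g)-R(f)-\|g-f\|^2\big|\le\tfrac12\|g-f\|^2+O(L^2/n).\tag{7}$$
We use this for $g=\bar f_k$ on both halves and for $g=\hat f_k$ on the held-out half.

### E.2 A Norm That Controls Regret

Define the conditional value-at-risk norm [12]
$$\|u\|_C=\inf_{\tau\ge0}\big\{\tau+C\,\mathbb E(|u|-\tau)_+\big\}.$$
It is subadditive, as one sees by adding thresholds. Since $\mu\ge1/C$, for every $\tau\ge0$,
$$\mathbb E_X\max_a|u(X,a)|\le\tau+C\,\mathbb E(|u|-\tau)_+.\tag{8}$$
For any event $E$, the bound $|u|\le\tau+(|u|-\tau)_+$ gives
$$\mathbb E|u|\mathbf 1_E\le\big(\mathbb P(E)+1/C\big)\|u\|_C.\tag{9}$$

Next use $(|u|-\tau)_+\le|u|^p/\tau^{p-1}$ with $\tau=C^{1/p}\|u\|_{L^p}$. This gives $\|u\|_C\le2C^{1/p}\|u\|_{L^p}$. Taking $p=2$ in general, and $p=\lceil\log C\rceil$ under Assumption 1,
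$$\|u\|_C\le2\sqrt C\,\|u\|\ \text{ for all }u,\qquad\|u\|_C\lesssim\sqrt{\log C}\,\|u\|\ \text{ for }u\in\mathcal F_k.\tag{10}$$
Let $\mathrm{err}_k=\|\hat f_k-f\|_C$. Since $\hat\pi_k$ is greedy, (6), (8) and (10) imply
$$\mathrm{Reg}(\hat\pi_k)\le2\,\mathbb E_X\max_a|\hat f_k-f|\le2\,\mathrm{err}_k\lesssim\sqrt C\,b_k+\zeta_k\sqrt{\log C}.\tag{11}$$

In the three proofs that follow, $k$ is arbitrary.

### E.3 Proof of Theorem 3

By (6), (7) and the choice of $\hat k$,
$$\|\hat f_{\hat k}-f\|\lesssim b_k+\sqrt{(d_k+L^2)/n}.$$
The first bound in (10) and the inequality $\mathrm{Reg}(\hat\pi)\le2\,\mathrm{err}_{\hat k}$ prove the general statement.

If the classes are nested, $\hat f_{\hat k}-\bar f_k$ lies in one of them. Both bounds in (10) then give
$$\mathrm{err}_{\hat k}\lesssim\sqrt{\log C}\,\|\hat f_{\hat k}-\bar f_k\|+\sqrt C\,b_k\lesssim\sqrt C\,b_k+\sqrt{(d_k+L^2)\log(C)/n}.\qquad∎$$

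### E.4 Proof of Theorem 4

Regret never exceeds 2, so we may assume $C\le n$, and hence $\log C\le L$. The normal equations and expansion of the square give
$$R_{\rm in}(\hat f_k)=R_{\rm in}(\bar f_k)-P_{\rm in}u_k^2,$$
$$R_{\rm out}(\hat f_k)=R_{\rm out}(\bar f_k)+P_{\rm out}u_k^2-2P_{\rm out}u_k(Y-\bar f_k).$$
By (5) and (6), their sum differs from $R_{\rm in}(\bar f_k)+R_{\rm out}(\bar f_k)$ by $O(\zeta_k^3+\zeta_k\sqrt{L/n})$. This is $O(L\sqrt{d_k}/n)$, because $n\gtrsim(d_k+L)^2$.

Put $S_0=R_{\rm in}(f)+R_{\rm out}(f)$. By (7), for $c_1$ large enough and every $k$,
$$|S_k-S_0-2b_k^2-\mathrm{pen}_k|\le b_k^2+\tfrac12\mathrm{pen}_k.$$
Since $S_{\hat k}\le S_k$,
$$2b_{\hat k}^2+\mathrm{pen}_{\hat k}\le6b_k^2+3\,\mathrm{pen}_k.\tag{12}$$

So either $\mathrm{pen}_{\hat k}\le6\,\mathrm{pen}_k$ or $\mathrm{pen}_{\hat k}\le12b_k^2$. The first case forces $d_{\hat k}\le36d_k$. The second forces $L^2d_{\hat k}/n\lesssim\alpha^2b_k^2$. In both cases, (11) and (12) yield
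$$\mathrm{Reg}(\hat\pi)^2\lesssim Cb_{\hat k}^2+\frac{L^2d_{\hat k}}n\lesssim(C+\alpha^2)b_k^2+C\,\mathrm{pen}_k+\frac{L^2d_k}n.$$
Taking square roots proves the theorem. ∎

### E.5 Proof of Theorem 5

We may assume $L^2C\le n$, since the claim is trivial otherwise. Fix $j$, drop the subscripts $jk$, and let $\nu=\mathbb P(|h|>H/2)=\|T\|^2$. Inequality (8) with $\tau=H/2$ gives $\mathbb E(|h|-H/2)_+\ge H/(2C)$. Hence
$$\mathbb E[Th]=\nu H/2+\mathbb E(|h|-H/2)_+\ge(\nu+1/C)H/2.$$
Together with (9), this bounds the mean of the test statistic:
$$\mathbb E\Big[T\Big(Y-\frac{\hat f_j+\hat f_k}2\Big)\Big]=\mathbb E[T(f-\hat f_k)]-\tfrac12\mathbb E[Th]\le\Big(\nu+\frac1C\Big)\Big(\mathrm{err}_k-\frac H4\Big).$$
By Lemma 5, the statistic deviates from its mean by at most a constant times
$$L\sqrt{\nu/n}+L^2/n\lesssim(\nu+1/C)\,L\sqrt{C/n}.$$
If $j$ beats $k$, the statistic is nonnegative, so $H\le4\,\mathrm{err}_k+O(L\sqrt{C/n})$. The same bound therefore holds for $B_k$.

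The statistic changes sign when $j$ and $k$ are swapped, so at least one of $\hat k$ and $k$ beats the other. Thus $H_{\hat kk}\le\max(B_k,B_{\hat k})=B_k$. Finally,
$$\mathrm{Reg}(\hat\pi_{\hat k})\le2(H_{\hat kk}+\mathrm{err}_k)\le10\,\mathrm{err}_k+O(L\sqrt{C/n}),$$
and the bound on $\mathrm{err}_k$ in (11) completes the proof. ∎
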